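# The Power of Structured Shadows in Termination Analysis of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dershowitz, Lindenstrauss, Sagiv and Serebrenik prove termination by mapping the call branches of an LD-tree into a finite set. Their algorithm uses a mapping that respects composition, called a *structured shadow*. We ask what this requirement costs when the finite abstraction may be chosen freely.

We prove that the idempotents of some structured shadow determine the direction of change of an integer measure if and only if the calls do not contain arbitrarily large search trees for that measure, built top-down or bottom-up. This holds for every program and every set of queries. Hence a disjunctive termination proof whose functions satisfy the condition can be made structured. For loops with one varying integer argument, the condition is also necessary for a structured proof by semialgebraic well-founded relations. We give a loop that has a disjunctive proof with two linear functions but no such structured proof. For inputs up to $N$ and relations of bounded degree, the least number of abstractions it requires is $\Theta(\log N)$.

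## 1 Introduction

Many termination analyzers describe single calls by elements of a finite set, close the set under composition, and look for a decrease in each idempotent element. Dershowitz, Lindenstrauss, Sagiv and Serebrenik [7] formulate this scheme for logic programs. They distinguish *shadows*, which are arbitrary mappings from call branches to a finite set, from *structured shadows*, which respect composition. Their shadow $\alpha_{real}$ records the size relations that really hold along a branch. They observe that it is not structured, and their algorithm uses a structured approximation $\alpha_{app}$.

This raises a question. Is the information lost in this step always recoverable by a better finite abstraction? If not, when is it recoverable?

The known completeness theorems do not answer this. For size-change graphs and monotonicity constraints they concern an abstraction that is already given (cf. [13, 5, 3]). For transition invariants they allow arbitrary well-founded relations [14]. The two approaches are compared in [9], and the automata underlying transition predicate abstraction are studied in [18]. A recent survey is [4]. To our knowledge, the limits of *all* finite compositional abstractions on given termination functions have not been determined.

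Our main theorem determines them for a single measure, such as the norm of an argument. There are exactly two obstructions: search trees whose keys are called before their subtrees, and search trees whose keys are called after their subtrees. The programs may be nondeterministic and may have nested recursion. The theorem concerns the existence of a shadow and does not give an algorithm for finding one.

We then apply the theorem to termination proofs. We get a sufficient condition for making a disjunctive proof structured, and an exact condition for bounded loops with one varying argument. We also get a pure logic program that passes the test of [7] for $\alpha_{real}$, although no structured shadow passes the idempotent test with any symbolic linear norm.

Finally we restate the condition for deterministic loops in terms of forbidden patterns, and extend the negative result to proofs by automata.

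## 2 Preliminaries

Fix a program and a set of queries, for instance all queries matching a pattern. Let $F$ consist of the nodes with non-empty goals in all their LD-trees. Write $u\prec v$ if $v$ is an *offspring* of $u$, that is, if the selected atom of $v$ was called, directly or indirectly, by the selected atom of $u$. Such a pair is a *call branch*. The words "ancestor", "branch", "earlier" and "later" always refer to $\prec$. The ancestors of a node form a finite chain, and this is the only property of $F$ used in Sections 2–5.

A *semi-groupoid* is a set with a partial product such that $(AB)C=A(BC)$ whenever either side is defined. An element is *idempotent* if $AA=A$.

**Definition 2.1 (Structured Shadow, [7]).** A *structured shadow* is a mapping $\alpha$ from call branches to a finite semi-groupoid $\mathcal A$ such that $\alpha(u,w)=\alpha(u,v)\alpha(v,w)$ whenever $u\prec v\prec w$. Its *size* is $|\mathcal A|$.

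One set $\mathcal A$ must serve all the queries. The value of $\alpha$ may depend in any way on the location of the branch.

**Definition 2.2 (Tracking).** A *measure* is a function $f:X\to\mathbb Z$, where $X\subseteq F$. A structured shadow $\alpha$ *tracks* $f$ if, for every idempotent $A$, the sign of $f(v)-f(u)$ is the same for all $u\prec v$ in $X$ with $\alpha(u,v)=A$. The sign may be negative, zero or positive.

**Definition 2.3 (Search Tree).** Let $d\ge1$. A *search tree* of order $d$ and height $0$ is a node of $X$. One of height $h+1$ consists of $d$ pairwise comparable nodes $v_1,\dots,v_d\in X$, its *keys*, and search trees $T_0,\dots,T_d$ of order $d$ and height $h$, such that
$$f(T_0)<f(v_1)<f(T_1)<\dots<f(v_d)<f(T_d).$$
It is *top-down* if, at every stage, each key is an ancestor of all nodes of $T_0,\dots,T_d$. It is *bottom-up* if, at every stage, each key is an offspring of all these nodes. It has *size* $n$ if its order and height are both $n$.

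For example, calls with values $4,2,1,3,6,5,7$ along a branch form a top-down search tree of order 1 and height 2. In the reverse order they form a bottom-up one. The calls need not be consecutive.

**Definition 2.4 (Width).** Let $Y\subseteq X$ and $v\in F$. The values $f(u)$, for $u\in Y$ and $u\preceq v$, divide the real line into points and open intervals. These are the *cells* of $Y$ at $v$, and the open intervals are its *gaps*. A cell is *live* if it contains $f(w)$ for some $w\in Y$ with $w\succeq v$. The *width* of $Y$ is the supremum, over $v\in Y$, of the number of live cells.

The bound also holds at nodes $v\notin Y$, as is seen by passing to the last ancestor of $v$ in $Y$, if there is one. Passing to a subset of $Y$ does not increase the width. On a single branch, live gaps correspond to the slots of the insertion encoding of permutations [2].

For example, the sequence $2,4,\dots,2n,1,3,\dots,2n-1$ has width $n+1$, but it is the union of two sets of width at most 2.

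The following theorem is proved in the next three sections.

**Theorem 2.5.** *For every measure $f:X\to\mathbb Z$ the following are equivalent.*

1. *Some structured shadow tracks $f$.*
2. *$X$ is a union of finitely many sets of finite width.*
3. *For some $n$, there is neither a top-down nor a bottom-up search tree of size $n$.*

## 3 The partition lemma

Tracking constrains only the idempotents. The next lemma shows that, after a finite case distinction on nodes, no other elements occur. It is a variant of Colcombet's deterministic version [6] of Simon's factorization theorem [16]. We include a proof because we need the bound.

**Lemma 3.1 (Partition Lemma).** *Let $\alpha$ be a structured shadow of size $s$. Then $F$ can be partitioned into at most $3^s$ classes so that $\alpha(u,v)$ is idempotent whenever $u\prec v$ lie in the same class.*

*Proof.* Make $\mathcal A$ a monoid $M$ by adjoining a zero for the undefined products and an identity. Write $A\le B$ if $A\in MBM$. The equivalence classes of this preorder are the $\mathcal J$-classes.

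We show that if all values of $\alpha$ on a set $Y$ lie in a union $U$ of $\mathcal J$-classes, then $Y$ has a partition as required into at most $3^{|U|}$ classes. The lemma is the case $Y=F$, $U=\mathcal A$. We use induction on $|U|$. If $U$ is empty, one class suffices.

Otherwise let $J$ be a minimal $\mathcal J$-class in $U$. If a call branch in $Y$ contains one whose value is in $J$, then its own value is in $J$.

Call the minimal nodes of $Y$ *markers*. Call another node $v\in Y$ a marker if $\alpha(m,v)\in J$, where $m$ is the last marker before $v$. The *block* of a marker $m$ consists of those $v$ for which $m$ is the last marker $\preceq v$. No call branch within a block has its value in $J$. By induction each block splits into at most $3^{|U|-|J|}$ numbered classes.

Let $r$ be the minimal node of $Y$ with $r\preceq v$. Give $v$ type $0$ if it is in the block of $r$. Otherwise its type consists of $\alpha(r,v)\in J$ and the parity of the number of markers $\preceq v$. There are at most $2|J|+1\le3^{|J|}$ types. Partition $Y$ by type and class number.

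Let $u\prec v$ have the same type and number. If they share a block, we are done. Otherwise there are consecutive markers with $u\prec m\prec m'\preceq v$, so $B=\alpha(u,v)\in J$. Also $A=\alpha(r,u)\in J$ satisfies $AB=A$. Write $B=CAD$ with $C,D\in M$, and put $E=CA$. Then $EB=E$ and $B=EBD$, so $B=E^kBD^k$ for all $k$. Choose $k\geq 1$ with $E^k$ idempotent. Then $B=E^kB=E^k$. ∎

## 4 Three simple implications

### 4.1 From shadows to width

Suppose $\alpha$ has size $s$ and tracks $f$. Let $Y$ be the intersection of $X$ with a class of Lemma 3.1, and let $v\in Y$.

Suppose $w,w'\in Y$ are offspring of $v$ with $\alpha(v,w)=\alpha(v,w')$. For every $u\preceq v$ in $Y$, the values $\alpha(u,w)$ and $\alpha(u,w')$ are the same idempotent. So $f(w)$ and $f(w')$ compare in the same way with every such $f(u)$, and they lie in the same cell. Thus $Y$ has width at most $s+1$. This proves (1)⇒(2).

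### 4.2 From width to shadows

Partition $X$ into $Y_1,\dots,Y_c$, each of width at most $\beta$, where $\beta\ge1$. At each node give the $j$-th live cell of $Y_i$, counted from the left, the name $(i,j)$. For $v\in Y_i$ let $\lambda(v)$ be the name of the cell $\{f(v)\}$ of $Y_i$ at $v$. For $v\notin X$ let $\lambda(v)=\bot$.

If $u\prec v$, each live cell of $Y_i$ at $v$ lies in a unique live cell of $Y_i$ at $u$. This defines a partial map $\gamma_{uv}$ on names, and $\gamma_{uw}=\gamma_{uv}\circ\gamma_{vw}$. Hence
$$\alpha(u,v)=(\lambda(u),\gamma_{uv},\lambda(v)),\qquad (a,\gamma,b)(b,\gamma',b')=(a,\gamma\circ\gamma',b')$$
defines a structured shadow.

An idempotent has the form $(a,\gamma,a)$. Suppose it is the value of a branch $u\prec v$ in $X$, with $a=(i,j)$ and $\gamma(a)=(i,j')$. At $u$, the value $f(u)$ is the $j$-th live cell of $Y_i$, and $f(v)$ lies in the $j'$-th. So $f(v)-f(u)$ has the sign of $j'-j$. This proves (2)⇒(1).

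### 4.3 From width to search trees

Keep the partition, and suppose there is a top-down or bottom-up search tree of size $c\beta+1$. As long as possible, pass to an immediate subtree that meets fewer of the sets $Y_i$. This happens at most $c-1$ times. We reach a tree of positive height each of whose immediate subtrees meets every $Y_i$ that the tree meets.

Some $Y_i$ contains $\beta+1$ of the keys of this tree. In the top-down case, look at the last of these keys. The keys separate values of offspring in $Y_i$, so more than $\beta$ cells are live. In the bottom-up case, look at the first of these keys. Values of its ancestors in $Y_i$ separate the keys, so again more than $\beta$ cells are live. This contradiction proves (2)⇒(3).

## 5 The decomposition into sets of finite width

We now prove (3)⇒(2). Fix $d$ such that there is no search tree of size $d$ of either kind. It suffices to prove the following statement and take $h=d$.

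**Proposition 5.1.** *For every $h$ there are $c_h,\beta_h\ge1$ such that every $Z\subseteq X$ containing no top-down search tree of order $d$ and height $h$ is a union of $c_h$ sets of width at most $\beta_h$.*

For $h=0$ the set $Z$ is empty. Assume the proposition for $h$, and let $Z$ contain no such tree of height $h+1$. In this section all nodes are in $Z$, and gaps are those of $Z$.

The plan is to attach to each node a segment of its branch, called its span. The nodes whose spans pass through a given node are covered by the induction hypothesis. The absence of bottom-up search trees limits the nesting of spans, and this lets us combine the local coverings.

### 5.1 Heavy gaps and spans

Call an interval *heavy at $v$* if the offspring of $v$ with values in it contain a top-down search tree of order $d$ and height $h$. There cannot be $d+1$ heavy intervals separated by values of nodes $\preceq v$, since they would give a tree of height $h+1$. In particular, **there are at most $d$ heavy gaps at $v$.**

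Let $O(v)$ be the complement in $\mathbb R$ of the union of the heavy gaps at $v$. Clearly $f(v)\in O(v)$. If $u\preceq v$, a heavy gap at $v$ lies in a heavy gap at $u$, so $O(u)\subseteq O(v)$.

**Lemma 5.2.** *The set $\{w\succeq v: f(w)\in O(v)\}$ is a union of $c'=(2d+2)(c_h+1)$ sets of width at most $\beta_h$.*

*Proof.* Let $V=\{f(u):u\preceq v\}$ and $b_0=-\infty$. As long as possible, let $b_i$ be the least element of $V$ for which $(b_{i-1},b_i)$ is heavy. This stops at some $b_r$ with $r\le d$. Put $b_{r+1}=\infty$.

Each interval $(b_{i-1},b_i)$ either is a gap, or is divided by its largest element of $V$ into an interval that is not heavy and a gap. So $O(v)$ is covered by at most $2d+1$ points and $2d+2$ intervals that are not heavy. The induction hypothesis applies to the offspring of $v$ with values in each such interval. The set $\{v\}$, and any set on which $f$ is constant, has width at most 1. ∎

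**Definition 5.3 (Span).** The *span* of $v$ is $\mathrm{sp}(v)=\{u\preceq v:f(v)\in O(u)\}$.

Since $O$ increases along branches, the span is a segment of a branch ending at $v$. Comparable nodes with equal values have intersecting spans.

### 5.2 Nests

**Definition 5.4 (Nest).** A *nest* with one level is a single node, its root. A nest with $m+1$ levels consists of a root $v$ and two nests with $m$ levels, whose roots have disjoint spans contained in $\mathrm{sp}(v)$. For $W\subseteq Z$, let $\rho(W)$ be the supremum of the numbers of levels of nests in $W$, with $\rho(\emptyset)=0$.

All spans in a nest lie in the span of its root. The root is therefore its last node, and one of the two subnests lies entirely before the other.

We use a standard fact about complete binary trees (cf. [10]). An *embedded tree* is a node, possibly together with two embedded trees having equally many levels, one in each of its two subtrees.

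**Lemma 5.5.** *If the nodes of a complete binary tree with $a+b+1$ levels are colored red and blue, there is a red embedded tree with $a+1$ levels or a blue one with $b+1$ levels.*

*Proof.* Use induction on $a+b$. Say the root is red. If $a=0$ we are done. Otherwise either some subtree contains the blue tree, or both contain red trees with $a$ levels, which we join at the root. ∎

An embedded tree of a nest is a nest. Consequently
$$\rho(W\cup W')\le\rho(W)+\rho(W').\tag{$*$}$$

**Lemma 5.6.** *For every $k$ there is $g_k$, depending only on $k$ and $d$, such that every nest with $g_k$ levels contains a bottom-up search tree of order 1 and height $k$.*

*Proof.* Take $g_0=1$. Given $g=g_k$, put $m=(d+1)(g+1)+1$ and $g_{k+1}=2m-1$. Suppose a nest $N$ with $2m-1$ levels contains no such tree of height $k+1$.

For $v\in N$, consider its ancestors in $N$ with smaller values and those with larger values. One of these two sets has $\rho<g$, since otherwise $v$ would be the key of a tree of height $k+1$. By Lemma 5.5 there is a nest $N_1\subseteq N$ with $m$ levels in which the same alternative holds at every node. Assume it is the first. The other case follows by reversing all inequalities between values.

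The ancestors of $v$ with value $f(v)$ have $\rho\le1$. So by $(*)$, every $v\in N_1$ satisfies
$$\rho(\{u\in N:u\prec v,\ f(u)\le f(v)\})\le g.\tag{$**$}$$

For $i=1,\dots,d+1$ suppose we have a nest $N_i\subseteq N_1$ with $m-(i-1)(g+1)\ge g+2$ levels. Let $v_i$ be its root, $E_i$ its earlier subnest and $L_i$ its later subnest.

- Since $L_i$ has more than $g$ levels, $(**)$ for $v_i$ gives $w_i\in L_i$ with $f(w_i)>f(v_i)$.
- All nodes of $E_i$ are ancestors of $w_i$. By $(*)$ and by $(**)$ for $w_i$, those with values above $f(w_i)$ contain a nest $N_{i+1}$ with $m-i(g+1)$ levels.

The last nest $N_{d+2}$ is a single node $t$, and
$$f(v_1)<f(w_1)<f(v_2)<\dots<f(v_{d+1})<f(w_{d+1}).$$
For each $i$ we have $t\in\mathrm{sp}(v_i)$, so $f(v_i)\in O(t)$. Since $t\in E_i$, we also have $t\prec w_i$ and $t\notin\mathrm{sp}(w_i)$, so $f(w_i)\notin O(t)$. The values $f(w_i)$ therefore lie in $d+1$ different heavy gaps at $t$, which is impossible. ∎

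**Lemma 5.7.** *A bottom-up search tree of order 1 and height at least $dk$ contains one of order $d$ and height $k$.*

*Proof.* The case $k=0$ is clear. Otherwise, all the nodes lie on one branch, and we take the last $d$ of them as keys. They form a top part of the binary search tree. Removing them leaves $d+1$ trees of height at least $d(k-1)$. These precede the keys and alternate with them in value. Apply induction to each. ∎

By the last two lemmas and the choice of $d$, we have $\rho(Z)<g_{d^2}$.

### 5.3 Combining the coverings

Let $\nu(v)$ be the largest number of levels of a nest with root $v$. Fix a value of $\nu$, and let $W$ be the set of nodes having it. No span of a node of $W$ contains two disjoint spans of nodes of $W$. We treat $W$ greedily, much as in the subcoloring of interval graphs (cf. [8]).

Call $v\in W$ a *checkpoint* if no checkpoint $u\prec v$ lies in $\mathrm{sp}(v)$. For $v\in W$, let $\kappa(v)$ be the last checkpoint $\preceq v$, and let $\iota(v)$ be the number of checkpoints $\preceq v$. Then:

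**(a)** $f(v)\in O(\kappa(v))$. Indeed, $\mathrm{sp}(v)$ contains some checkpoint, hence the last one.

**(b)** If $u\prec v$ are in $W$ and $\iota(v)\ge\iota(u)+3$, then $f(v)$ lies in a heavy gap at $u$. Indeed, take checkpoints $u\prec k_1\prec k_2\prec k_3\preceq v$. The span of $k_2$ begins after $k_1$, and that of $k_3$ begins after $k_2$. If $u\in\mathrm{sp}(v)$, both of these disjoint spans would lie in $\mathrm{sp}(v)$.

Call the nodes with a given value of $\kappa$ a *group*. By (a) and Lemma 5.2, each group can be partitioned into $c'$ numbered parts of width at most $\beta_h$. Let $Y$ consist of the nodes of $W$ with a given part number and a given residue of $\iota$ modulo 3.

Let $v\in Y$, and let $Y'$ be the part containing $v$. We count the cells of $Y$ at $v$ that contain $f(w)$ for some $w\in Y$, $w\succeq v$.

- If $w\notin Y'$, then by (b) $f(w)$ lies in a heavy gap at $v$. Each such gap lies within one cell of $Y$. This gives at most $d$ cells.
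- If $w\in Y'$, let $u$ be the last ancestor of $v$ in $Y\setminus Y'$. The cell containing $f(w)$ is the intersection of a live cell of $Y'$ at $v$ with a cell of $Y$ at $u$. There are at most $\beta_h$ choices for the first. By (b) applied to $u$ and $w$, there are at most $d$ for the second. If $u$ does not exist, only the first choice is needed.

So $Y$ has width at most $\beta_{h+1}=d(\beta_h+1)$, and at most $c_{h+1}=3c'g_{d^2}$ such sets cover $Z$. This proves Proposition 5.1 and completes the proof of Theorem 2.5. ∎

## 6 Structured termination proofs

We compare two forms of proof. Both are sound by the basic lemma of [7].

**Definition 6.1 (Disjunctive Proof, cf. [14]).** A *disjunctive proof* partitions $F$ into finitely many *kinds*, for instance by predicate. For each kind it gives finitely many *termination functions*, which assign non-negative integers to the selected atoms of that kind. Every call branch whose ends have the same kind must decrease one of them.

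**Definition 6.2 (Structured Proof).** A *structured proof* consists of a structured shadow $\alpha$ and, for each idempotent $A$, a well-founded relation $R_A$ on atoms. The relation must hold between the selected atoms of $u$ and $v$ whenever $\alpha(u,v)=A$.

A successful run of the idempotent test of [7] is a structured proof in which each $R_A$ says that the norm of a fixed argument decreases.

**Theorem 6.3.** *Suppose every termination function of a disjunctive proof satisfies condition (3) of Theorem 2.5. Then there is a structured proof in which every idempotent that occurs decreases one of the same functions.*

*Proof.* Take a tracking shadow for each function, and form their direct product with the shadow $(u,v)\mapsto(\mathrm{kind}(u),\mathrm{kind}(v))$, where $(a,b)(b,c)=(a,c)$. The branches mapped to a given idempotent have both ends of one fixed kind. Each function of that kind changes with a fixed sign on them. Some function decreases on one of these branches, hence on all. ∎

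### 6.1 Loops with one varying argument

Let $p$ be a predicate that is always called with integer arguments, or with numerals $s^n(0)$, which we identify with integers. Let $X$ be the set of calls to $p$, and let $f$ be the first argument. Call $p$ *one-dimensional* if, within each LD-tree, all its arguments are affine functions of the first. Thus unchanging parameters are allowed.

A structured proof is *semialgebraic of degree $D$* if each $R_A$ is defined on such $p$-atoms by a Boolean combination of polynomial inequalities whose degrees sum to at most $D$. This covers polynomial termination functions and lexicographic tuples of them. We show that this freedom does not help.

**Lemma 6.4.** *If $p$ is one-dimensional and there is a semialgebraic structured proof of size $s$ and degree $D$, then $X$ is a union of $3^s$ sets of width at most $2Ds^2+3$.*

*Proof.* Let $Y$ be the intersection of $X$ with a class of Lemma 3.1. Comparable nodes of $Y$ have different values, because well-founded relations are irreflexive.

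Suppose $m>3$ cells are live at $v\in Y$. Then $m-1$ of them are gaps. So there are $w_i\succ v$ and $u_i\preceq v$ in $Y$ with
$$f(w_1)<f(u_1)<\dots<f(w_{m-2})<f(u_{m-2}).$$
Discard the index with $u_i=v$, if any. Among the rest, keep $k\ge(m-3)/s^2$ indices on which $\alpha(u_i,v)$ and $\alpha(v,w_i)$ are constant. For these indices all $\alpha(u_i,w_j)$ equal one idempotent $A$.

Substituting the affine functions of this LD-tree in $R_A$ gives a formula $R(x,y)$. Put $x_i=f(u_i)$ and $y_i=f(w_i)$. Then $R(x_i,y_j)$ is true for all $i,j$. Also $R(y_i,x_j)$ is false, because $R_A$ has no cycle of length two.

Consider a pair $(i,j)$. If $R(x_i,x_j)$ is false, then $R(x_i,\cdot)$ differs at the two ends of $[y_j,x_j]$. If it is true, then $R(\cdot,x_j)$ differs at the two ends of $[y_i,x_i]$. The intervals are disjoint, and each such change requires a root of a non-zero polynomial of the formula. So each of these $2k$ one-variable formulas changes on at most $D$ intervals. Hence $k^2\le2kD$, and $m\le2Ds^2+3$. ∎

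**Theorem 6.5.** *Suppose all the queries terminate, and $p$ is one-dimensional and is the only recursive predicate. Suppose $0\le f\le\bar f$, where $\bar f$ is an integer linear function of the arguments that is constant on each LD-tree. Then $f$ and $\bar f-f$ give a disjunctive proof, and the following are equivalent.*

1. *There is a semialgebraic structured proof.*
2. *There is a structured proof using only the functions $f$ and $\bar f-f$.*
3. *The top-down and bottom-up search trees for $f$ have bounded size.*

*Proof.* A value of $f$ cannot repeat on a branch, since a ground atom would then call itself and the LD-tree would be infinite. So every call branch in $X$ decreases $f$ or $\bar f-f$.

Lemma 6.4 and Theorem 2.5 give (1)⇒(3). The search trees for $\bar f-f$ are the mirror images of those for $f$, so Theorem 6.3 gives (3)⇒(2). Finally, (2)⇒(1) is immediate. ∎

**Corollary 6.6.** *In the setting of Theorem 6.5, the three conditions hold if $f$ increases by at most a constant $\delta$ from each call of $p$ to the next.*

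*Proof.* In a search tree of order 2 and height $h$, follow the middle subtrees down to a node with value $z$. The $h$ pairs of keys we pass lie on one branch, one pair after another, and each pair has a value on either side of $z$. So $f$ rises from below $z$ to above $z$ on $\lfloor h/2\rfloor$ disjoint stretches of the branch. Each stretch contains a different integer value in $(z,z+\delta]$. Thus $\lfloor h/2\rfloor\le\delta$. ∎

### 6.2 The rotation loop

The situation changes when the increment is a parameter.

**Example 6.7.** Consider the following program, with queries `go(A,B)` for integers $A,B$.

```
go(A,B)    :- A > 0, B > 0, rot(A,A,B).
rot(X,A,B) :- X > B, X1 is X-B, rot(X1,A,B).
rot(X,A,B) :- X < B, X1 is X+A, rot(X1,A,B).
rot(B,A,B).
```

The first argument $f$ of `rot` stays strictly between $0$ and $A+B$. At the $t$-th call it is congruent to $tA$ modulo $A+B$, so it reaches $B$ within $A+B-1$ calls. Theorem 6.5 applies, and the two linear functions $f$ and $A+B-f$ give a disjunctive proof.

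**Theorem 6.8.** *Example 6.7 has no semialgebraic structured proof. For the queries with $1\le A,B\le N$ and any fixed $D$, the least size of a semialgebraic structured proof of degree $D$ is $\Theta(\log N)$.*

*Proof.* Take $A=q^2+1$ and $B=q$, where $q\geq2$. The computation has $q$ rounds, and round $j$ descends from $q^2+j$ to $j$ in steps of $q$. Consider the $q^2$ calls with values $qt+j$, where $0\le t<q$ and $1\le j\le q$. Say that such a call lies in *row* $t$.

Let $Y$ be a set of these calls of width at most $\beta$. A row is *open* after round $j$ if $Y$ has a call in that row in one of the first $j$ rounds and another in a later round. If rows $t<t'$ are open, the earlier call in row $t'$ separates the values of the two later calls. So at most $\beta$ rows are open after any round. A row with $k$ elements of $Y$ is open after at least $k-1$ rounds. Therefore $|Y|\le q+q\beta$.

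By Lemma 6.4, a proof of size $s$ and degree $D$ satisfies
$$q\le3^s(2Ds^2+4).$$
This fails for large $q$, which proves the first claim. Taking $q=\lfloor\sqrt{N-1}\rfloor$ gives $s=\Omega(\log N)$.

For the upper bound, note that all nodes have depth at most $2N$ with respect to $\prec$. Use the pairs $(\ell,e)$ with $0\le\ell\le\log_2(2N)$ and $e\in\{1,2\}$. The product of two pairs is the one with larger $\ell$, or $(\ell,2)$ if their first entries agree. This product is associative.

Map a branch from depth $i$ to depth $j$ to $(\ell,1)$, where $2^\ell$ is the largest power of 2 dividing one of $i+1,\dots,j$. Exactly one of these numbers is divisible by $2^\ell$, so the mapping respects composition. None of its values is idempotent, so all $R_A$ may be empty. ∎

Thus, up to a constant factor, the best abstraction for this loop ignores the arguments and counts the calls in binary.

### 6.3 A program without arithmetic predicates

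**Example 6.9.** The same loop can be written with numerals.

```
go(s(A),s(B)) :- rot(s(A),s(B),s(A),s(B)).
rot(X,Y,A,B)  :- add(B,s(U),X), add(B,Y,V), rot(s(U),V,A,B).
rot(X,Y,A,B)  :- add(A,s(V),Y), add(A,X,U), rot(U,s(V),A,B).
rot(B,A,A,B).
add(0,Y,Y).
add(s(X),Y,s(Z)) :- add(X,Y,Z).
```

**Corollary 6.10.** *For queries to `go` on numerals, this program passes the forward positive cycle test of [7] for $\alpha_{real}$ with the term-size norm. However, there is no structured shadow in which every idempotent that occurs decreases a symbolic linear norm of some fixed argument.*

*Proof.* The first argument of `rot` behaves as in Example 6.7, and the second is $A+B-f$. So every branch between calls to `rot` decreases one of these two. Every branch between calls to `add` decreases the ground first argument. Hence each circular pair has an arc between corresponding arguments, and this arc forms a forward positive cycle with the circular edge.

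A symbolic linear norm satisfies $\|s(T)\|=c+a\|T\|$ with non-negative integers $a,c$. It is therefore non-decreasing on positive numerals, so a decrease in the norm of an argument of `rot` implies a decrease in the numeral. A shadow as described would give a semialgebraic structured proof. Since `rot` is one-dimensional, the counting argument of Theorem 6.8 excludes this. ∎

## 7 Conclusion and Generalizations

Two kinds of search trees account for every failure of structured shadows to track a measure. For termination proofs with several independently varying arguments, the condition of Theorem 6.3 is only sufficient, since a function that cannot be tracked may be redundant. We leave an exact condition for that case open, and end with two extensions.

### 7.1 Forbidden patterns

Suppose the nodes of $X$ in each LD-tree form one chain with distinct values. A permutation *occurs* if it is the relative order of the values on some subsequence of such a chain.

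**Observation 7.1.** *In this setting $f$ can be tracked if and only if, for each $\pi\in\{132,213,231,312\}$, some $\pi$-avoiding permutation does not occur.*

*Proof.* The 231-avoiding permutations are the preorder listings of binary search trees (cf. [12]). By symmetry, the four classes consist of the patterns in the preorder or postorder listings of complete binary search trees, with the left subtree always first or always second.

If a whole class occurs, there are top-down or bottom-up search trees of order 1 and every height. Lemma 5.7 then gives trees of every size. On a chain that lemma also applies to top-down trees, by reversing time.

Conversely, suppose there are arbitrarily high trees of order 1 of one kind. Call such a tree *separated* if, at each key, one subtree entirely precedes the other. Suppose $K$ levels guarantee a separated embedded tree with $k$ levels, and take a tree with $2K+1$ levels. Read it in time order until the part read from one of its two subtrees contains an embedded tree with $K$ levels. By Lemma 5.5, the unread part of the other subtree also contains one. This gives a separated tree with $k+1$ levels.

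So there are arbitrarily high separated trees. Color each key according to which subtree comes first, color the leaves arbitrarily, and apply Lemma 5.5 again. One of the four listings occurs for every height. ∎

With Theorem 2.5, this says that a permutation class splits into boundedly many sequences of bounded width exactly when it contains none of these four classes. Vatter [17] proved the corresponding theorem for monotone sequences, where the obstructions are the layered and colayered permutations. The four classes were already known to be unsplittable (cf. [11, 1]), which also yields the necessity of the condition.

### 7.2 Proofs by automata

Label the direct calls in any way by a finite alphabet. Consider a finite automaton whose accepting states carry semialgebraic well-founded relations. Suppose it accepts every branch between calls to `rot`, and each such branch satisfies the relation of every accepting state that it can reach. Transition predicate abstraction produces proofs of this form (cf. [15, 18]).

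**Observation 7.2.** *No such automaton exists for Example 6.7.*

*Proof.* The Boolean transition matrices form a structured shadow, and the matrix of a branch determines the accepting states it reaches. Lemma 6.4 uses relations only between calls to `rot`, so the proof of Theorem 6.8 applies. ∎
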